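\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\Ph}{\widehat\Psi}
\newcommand{\Lh}{\widehat\Lambda}
\newcommand{\Gh}{\widehat\Gamma}
\newcommand{\bh}{\widehat\beta}
\newcommand{\eb}{\widehat\theta_a^{EB}}
\newcommand{\Xb}{\overline X}
\newcommand{\yb}{\overline y}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Nc}{\mathcal N}
\newcommand{\MSEM}{\mathrm{MSEM}}
\newcommand{\msem}{\mathrm{msem}}

\begin{document}
\title{A Short Proof of the Mean Squared Error Expansion in Multivariate Nested-Error Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the multivariate nested-error regression model, Ito and Kubokawa (2018) expanded the mean squared error matrix of the empirical best linear unbiased predictor with remainder $O(m^{-3/2})$, where $m$ is the number of areas. We give a short proof of this theorem. One rotation of the data moves the target area and all the covariates into a bounded number of observations. The remaining observations are independent noise, and they determine the covariance estimators up to order $m^{-1}$. The same argument gives the bias of the estimated mean squared error matrix and the coverage probability of the associated confidence interval. All remainders are bounded in every moment.
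\end{abstract}

\section{Introduction}

The nested-error regression model of Battese, Harter and Fuller (1988) is the basic unit-level model in small area estimation. An area mean is predicted by the empirical best linear unbiased predictor (EBLUP), and its mean squared error is approximated by a sum of three terms. This approximation goes back to Kackar and Harville (1984) and Prasad and Rao (1990). Datta and Lahiri (2000) and Das, Jiang and Rao (2004) extended it to likelihood estimators of the variance components, the latter by a long argument for general mixed models. Rao and Molina (2015) survey the subject.

\medskip
Vector responses were treated by Fuller and Harter (1987) and Datta, Day and Basawa (1999), and matrix formulas for general mixed models were recently derived by Taylor expansion in Tang (2026). Ito and Kubokawa (2018), cited below as IK, allowed both covariance matrices to be completely unknown. Their main result, Theorem 2, is a closed-form expansion of the mean squared error matrix (MSEM),
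$$
\MSEM(\eb)=G_{1a}+G_{2a}+G_{3a}+O(m^{-3/2}).
$$
Their Theorems 3 and 4 build on it to estimate the MSEM and to correct a confidence interval.

\medskip
Two things make the usual derivation laborious. The generalized least squares (GLS) estimator is a sum over all areas with estimated weights, so that its analysis depends on cancellation in a long sum of dependent terms. Also, the covariance estimators depend on the residual which they multiply. We remove both difficulties by one observation. The area sizes are bounded, so after separating area means from contrasts the errors have only boundedly many distributions. Rotating within each group of identically distributed errors makes all but boundedly many covariates equal to zero. The GLS estimator then has boundedly many terms, and the triangle inequality is enough to handle it. Outside these terms, the least squares residuals are \emph{exactly} the errors. This gives at once the expansion of the covariance estimators, the independence of its leading part from the target area, and the inverse moments needed to take expectations. The last point is not addressed in IK, whose remainders are bounded only in probability. For the estimation of the MSEM, completing a square replaces the second-order matrix Taylor expansion.

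\medskip
The tools are classical. The rotation combines the canonical form of a linear model with the spectral reduction of a model with two variance components, for which see Olsen, Seely and Birkes (1976). We have not seen it used to prove an expansion of this kind. Lemma \ref{lem:KH} is due to Kackar and Harville (1984). The final evaluation of $G_{3a}$ from a between-area and a within-area sum is as in IK. Completing the square is the exact form of a known concavity argument for plug-in estimators; see Zimmerman and Cressie (1992) and, for related results, Harville and Jeske (1992). The conditioning step for the interval comes from Diao, Smith, Datta, Maiti and Opsomer (2014) and IK. Our proofs assume only textbook facts on normal and Wishart distributions.

\medskip
The main theorem is proved for the estimators of IK and with their remainder. We make explicit a condition, (A3) below, which they use tacitly and without which the theorem is false. Their companion results need two corrections: their estimator of the within-area covariance is not always unbiased, and their variance formula for the interval is misprinted. We prove these results in corrected form.

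\medskip
Section \ref{sec:EBLUP} describes the predictor and the rotation. Section \ref{sec:MSE} states the results on the MSEM, and Section \ref{sec:ci} the result on coverage. Two examples in Section \ref{sec:ex} explain (A3) and the bias. All proofs are in Section \ref{sec:proof}. Our theorems carry the same numbers as their counterparts in IK.

\section{Empirical Best Linear Unbiased Prediction in Canonical Form}
\label{sec:EBLUP}

The model is
$$
y_{ij}=X_{ij}^\top\beta+v_i+\varepsilon_{ij},\qquad i=1,\ldots,m,\quad j=1,\ldots,n_i .
$$
Here $X_{ij}$ is a known $s\times k$ matrix, the vectors $v_i\sim\Nc_k(0,\Psi)$ and $\varepsilon_{ij}\sim\Nc_k(0,\Sigma)$ are all independent, and $\Psi,\Sigma$ are fixed positive definite matrices. Stack the $y_{ij}$ into $y$ and the $X_{ij}^\top$ into $X$, and let $D=\mathrm{Cov}(y)$. Area means are denoted by $\yb_i$ and $\Xb_i$. The target is $\theta_a=c_a^\top\beta+v_a$ for a given $s\times k$ matrix $c_a$. Put
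$$
N=\sum_{i=1}^m n_i,\quad \nu=N-m,\quad \Lambda_i=\Psi+n_i^{-1}\Sigma,\quad B=\Psi\Lambda_a^{-1},\quad \Omega=(X^\top D^{-1}X)^{-1}.
$$
For known $\Psi$ and $\Sigma$, the GLS estimator and the best linear unbiased predictor are
\begin{equation}
\bh=\Omega X^\top D^{-1}y,\qquad \widehat\theta_a=c_a^\top\bh+B(\yb_a-\Xb_a^\top\bh).
\label{eq:blup}
\end{equation}

IK estimate the covariance matrices as follows. Let $\tilde e_{ij}$ be the residuals of the ordinary least squares fit of $y_{ij}-\yb_i$ by $(X_{ij}-\Xb_i)^\top\beta$, and let $s_0$ be the rank of the design matrix of this fit. Let $\hat e_{ij}$ be the residuals of the ordinary least squares fit of $y_{ij}$ by $X_{ij}^\top\beta$. Set
\begin{equation}
\Sh=\frac1{\nu-s_0}\sum_{i,j}\tilde e_{ij}\tilde e_{ij}^\top,\qquad
\Ph_0=\frac1N\sum_{i,j}\hat e_{ij}\hat e_{ij}^\top-\Sh .
\label{eq:est}
\end{equation}
The entries of $\Ph_0$ are quadratic forms in $y-X\beta$, so its bias $b(\Psi,\Sigma)=E[\Ph_0]-\Psi$ is a known linear function of $(\Psi,\Sigma)$. We never need its explicit form. Let $\Ph_1=\Ph_0-b(\Ph_0,\Sh)$, and obtain $\Ph$ from $\Ph_1$ by replacing the negative eigenvalues with zero. Using $(\Ph,\Sh)$ in (\ref{eq:blup}) gives $\bh^{EB}$ and the EBLUP $\eb$. A hat on any other function of $(\Psi,\Sigma)$, as in $\widehat B$ or $\Lh_a$, denotes the same substitution.

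\medskip
The estimator $\Sh$ can be biased when $k\ge2$ (Section \ref{sec:ex}). An \emph{unbiased version} is obtained by fitting $y_{ij}-\yb_i$ by $A^\top\mathrm{vec}(X_{ij}-\Xb_i)$ with an unrestricted $sk\times k$ matrix $A$, and taking for $s_0$ the dimension of the span of the vectors $\mathrm{vec}(X_{ij}-\Xb_i)$. This is an ordinary multivariate regression for the $\nu$ within-area contrasts, so $(\nu-s_0)\Sh$ then has the Wishart distribution $\mathcal W_k(\nu-s_0,\Sigma)$. The two versions agree if $k=1$ or if the covariates are constant within areas. Everything below applies to both.

\medskip
We work under the following conditions.

(A1)\ $m\to\infty$, while $k$ and $s$ are fixed and $\max_i n_i$ is bounded.

(A2)\ $X$ has full column rank, and $X^\top X/m$ has a positive definite limit.

(A3)\ $m/\nu$, $c_a$ and $\Xb_a$ are bounded.

\noindent
The first two are those of IK, and the third is tacit there. Indeed, $c_a$ and $\Xb_a$ are automatically bounded when the target area is held fixed. The rate $\Sh-\Sigma=O_p(m^{-1/2})$, used throughout IK, forces $m/\nu$ to be bounded already for $k=1$, where $\Sh/\Sigma\sim\chi^2_{\nu-s_0}/(\nu-s_0)$. We do not assume that the covariates are uniformly bounded.

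\medskip
For an $N\times N$ matrix $P$ with columns indexed by the pairs $(i,j)$, write
$$
y_t^*=\sum_{i,j}P_{t,ij}\,y_{ij},\qquad X_t^*=\sum_{i,j}P_{t,ij}\,X_{ij},\qquad u_t=y_t^*-X_t^{*\top}\beta,\qquad t=1,\ldots,N.
$$

\begin{lem}
\label{lem:rot}
There is an orthogonal matrix $P$, depending only on $a$ and the design, whose last $\nu$ rows span the within-area contrasts and which has the following properties.

{\rm (1)}\ The $u_t$ are independent $\Nc_k(0,\Gamma_t)$, where $\Gamma_t=n_t\Lambda_t$ for $t\le m$ and $\Gamma_t=\Sigma$ for $t>m$.

{\rm (2)}\ $u_a=n_a^{1/2}(\yb_a-\Xb_a^\top\beta)$.

{\rm (3)}\ $X_t^*=0$ for all $t$ outside a set $K$ with $a\in K$ and $|K|\le 1+sk(1+\max_i n_i)$.
\end{lem}

Let $\|\cdot\|$ be the spectral norm. We write $Z=O_L(m^{-r})$ if $\limsup_m E\|m^rZ\|^p<\infty$ for every $p\ge1$. By H\"older's inequality these orders multiply as $O_p$ orders do. Unlike $O_p$ orders, they also pass to expectations.

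\begin{thm}
\label{thm:est}
Under {\rm (A1)--(A3)}, the estimators have the following properties.

{\rm (1)}\ $\Sh-\Sigma$ and $\Ph-\Psi$ are $O_L(m^{-1/2})$, and $\Sh^{-1}=O_L(1)$.

{\rm (2)}\ $E[\Sh]=\Sigma+O(m^{-1})$, $E[\Ph]=\Psi+O(m^{-2})$, and $\Pr(\Ph\ne\Ph_1)=O(m^{-\delta})$ for all $\delta>0$.

{\rm (3)}\ $\bh-\beta=O_L(m^{-1/2})$ and $\bh^{EB}-\bh=O_L(m^{-1})$.
\end{thm}

\section{Evaluation of the Mean Squared Error Matrix}
\label{sec:MSE}

Let $\MSEM(\eb)=E[(\eb-\theta_a)(\eb-\theta_a)^\top]$ and $T=\eb-\widehat\theta_a$. Define
$$
G_{1a}=\Psi-\Psi\Lambda_a^{-1}\Psi=n_a^{-1}\Psi\Lambda_a^{-1}\Sigma,\qquad
G_{2a}=(c_a^\top-B\Xb_a^\top)\,\Omega\,(c_a^\top-B\Xb_a^\top)^\top .
$$

\begin{lem}
\label{lem:KH}
The error $\widehat\theta_a-\theta_a$ has distribution $\Nc_k(0,G_{1a}+G_{2a})$ and is independent of $(\Ph,\Sh,T)$. Hence $\MSEM(\eb)=G_{1a}+G_{2a}+E[TT^\top]$ whenever $E\|T\|^2<\infty$.
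\end{lem}

To describe the last term, put $Q(\Gamma)=\Gamma\Lambda_a^{-1}\Gamma+\tr(\Lambda_a^{-1}\Gamma)\Gamma$ and
$$
C_1=I_k-B=\frac1{n_a}\Sigma\Lambda_a^{-1},\qquad
C_2=\frac mN C_1+\frac1{n_a}B=\frac1{n_aN}(N\Psi+m\Sigma)\Lambda_a^{-1}.
$$
In this notation, the matrix in equation (14) of IK is
$$
G_{3a}=\frac1{N^2}\sum_{i=1}^m n_i^2\,C_1Q(\Lambda_i)C_1^\top+\frac1\nu\, C_2Q(\Sigma)C_2^\top ,
$$
and the main theorem reads as follows.

\begin{thm}
\label{thm:MSE}
Under {\rm (A1)--(A3)},
$$
\MSEM(\eb)=G_{1a}+G_{2a}+G_{3a}+O(m^{-3/2}).
$$
\end{thm}

IK estimate this matrix by $\msem(\eb)=\widehat G_{1a}+\widehat G_{2a}+2\widehat G_{3a}$. A bias in $\Sh$ enters through
$$
R_a=n_a^{-1}B\,(E[\Sh]-\Sigma)\,B^\top .
$$

\begin{thm}
\label{thm:msem}
Under {\rm (A1)--(A3)}, we have $E[\widehat G_{1a}+\widehat G_{3a}]=G_{1a}+R_a+O(m^{-3/2})$ and
$$
E[\msem(\eb)]=\MSEM(\eb)+R_a+O(m^{-3/2}).
$$
In particular, if $\Sh$ is unbiased, then the bias of $\msem(\eb)$ is $O(m^{-3/2})$.
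\end{thm}

Thus Theorem 3 of IK holds whenever their $\Sh$ is unbiased, as they take it to be. With the unbiased version it holds for every design satisfying (A1)--(A3).

\section{Coverage Probability of the Confidence Interval}
\label{sec:ci}

Fix a nonzero $\ell\in\mathbb R^k$, and put $\mu=\ell^\top\MSEM(\eb)\ell$ and $\widehat\mu=\ell^\top\msem(\eb)\ell$. Each $\widehat G_{ja}$ is nonnegative definite, so $\widehat\mu\ge0$. Let
$$
H=\frac1{n_a}B^\top\ell\ell^\top B-\frac mN C_1^\top\ell\ell^\top C_1,\qquad
V=\frac2{N^2}\sum_{i=1}^m n_i^2(\ell^\top C_1\Lambda_iC_1^\top\ell)^2+\frac2\nu\,\tr\{(H\Sigma)^2\}.
$$
We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\begin{thm}
\label{thm:ci}
Under {\rm (A1)--(A3)}, we have $E[(\widehat\mu-\mu)^2]=V+O(m^{-3/2})$. Moreover, uniformly for $z$ in bounded subsets of $[0,\infty)$,
$$
\Pr\big(|\ell^\top(\eb-\theta_a)|\le z\widehat\mu^{1/2}\big)
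=2\Phi(z)-1-\frac{V}{4\mu^2}(z^3+z)\phi(z)+\frac{\ell^\top R_a\ell}{\mu}z\phi(z)+O(m^{-3/2}).
$$
\end{thm}

For unbiased $\Sh$ this is the expansion of IK, with $O(m^{-3/2})$ in place of $o(m^{-1})$. In that case, if $2\Phi(z)-1=1-\alpha$, their cutoff $z+(z^3+z)V/(8\mu^2)$ gives coverage $1-\alpha+O(m^{-3/2})$. As in IK, $V$ is the leading term of $E[(\widehat\mu-\mu)^2]$, but their expression (18) for it should be replaced by the one above. For $k=1$, for example, its first sum contains $\Sigma^2/\Lambda_a^2$ where $\Sigma^4/\Lambda_a^4$ is needed.

\section{Illustrative Examples}
\label{sec:ex}

These examples are not used in the proofs.

\medskip
{\bf [1]\ Conditions (A1) and (A2) alone do not suffice}.\ \
Take $k=s=1$, $X_{ij}=c_a=1$, $\Psi=1$ and $\Sigma=3$. Let one area other than $a$ have two units, and let all other areas have one. Then (A1) and (A2) hold, $\nu=1$, and $G_{3a}\to 2\Sigma^2/\Lambda_a=9/2$. Both $\bh$ and $\bh^{EB}$ are convex combinations of the mean of the $m-1$ single observations and the mean of the pair, with weight at most $2/(m+1)$ on the latter. So both tend to $\beta$ in mean square. Since $B$ and $\widehat B$ lie in $[0,1]$, equation (\ref{eq:T}) below gives $\limsup E[T^2]\le\Lambda_a=4$. By Lemma \ref{lem:KH}, the remainder in Theorem \ref{thm:MSE} does not even tend to zero.

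\medskip
{\bf [2]\ The term $R_a$ can be of order $m^{-1}$}.\ \
Take $s=k\ge2$, $n_i=2$, $X_{i1}=I_k$ and $X_{i2}=-I_k$. For the estimator of IK we have $s_0=k$, whereas $\sum_{i,j}\tilde e_{ij}\tilde e_{ij}^\top\sim\mathcal W_k(m-1,\Sigma)$. Therefore
$$
E[\Sh]=\frac{m-1}{m-k}\,\Sigma,\qquad R_a=\frac{k-1}{2(m-k)}\,B\Sigma B^\top .
$$

\section{Proofs}
\label{sec:proof}

{\bf Proof of Lemma \ref{lem:rot}}.\ \
Within area $i$, transform the observations orthogonally to $n_i^{1/2}\yb_i$ and $n_i-1$ contrasts. List the $m$ scaled means first. Then (1) and (2) hold. Leave row $a$ alone, and divide the other rows into groups: one for all the contrasts, and one for the means of each area size. There are at most $1+\max_in_i$ groups. Within a group the errors are independent and identically distributed centered normal vectors, so any further orthogonal transformation of its rows preserves (1). The vectorized covariates of the group form a matrix with $sk$ columns. By the QR decomposition, some orthogonal transformation leaves at most $sk$ of its rows nonzero. Apply it in each group, and let $K$ consist of the nonzero rows and row $a$.
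\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:est}}.\ \
Put $Z_t=u_tu_t^\top-\Gamma_t$ and
$$
S_1=\frac1N\sum_{t\notin K,\ t\le m}Z_t,\qquad S_2=\frac1\nu\sum_{t\notin K,\ t>m}Z_t .
$$
Then $S_1$, $S_2$ and $u_a$ are independent and centered. The $Z_t$ are independent and centered with bounded moments of every order, so expanding even powers gives $S_1,S_2=O_L(m^{-1/2})$.

By orthogonality, the two fits and the two sums of products in (\ref{eq:est}) may be computed from the rotated data, using the rows $t>m$ for $\tilde e$ and all rows for $\hat e$. In either fit, a row $t\notin K$ has no covariates, so its residual is $u_t$. The true mean is a candidate in the minimization, so the squared norms of the other residuals add up to at most $\sum_{t\in K}\|u_t\|^2=O_L(1)$. Since $\sum_t\Gamma_t=N(\Psi+\Sigma)$, it follows that
\begin{equation}
\Sh-\Sigma=S_2+O_L(m^{-1}),\qquad \Ph_0-\Psi=S_1-\frac mNS_2+O_L(m^{-1}).
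\label{eq:lin}
\end{equation}

Taking expectations shows that $b(\Psi,\Sigma)=O(m^{-1})$ for each positive definite pair. Such pairs span the domain of the linear map $b$, so $b$ has norm $O(m^{-1})$. Hence
$$
\Ph_1-\Ph_0=O_L(m^{-1}),\qquad E[\Ph_1]-\Psi=b(\Psi-E[\Ph_0],\,\Sigma-E[\Sh])=O(m^{-2}).
$$
Let $\eta=\|\Ph_1-\Psi\|=O_L(m^{-1/2})$, and let $\lambda>0$ be the least eigenvalue of $\Psi$. The eigenvalues of $\Ph_1$ are at least $\lambda-\eta$, so
$$
\|\Ph-\Ph_1\|\le\max(\eta-\lambda,0)\le\eta^4/\lambda^3=O_L(m^{-2}).
$$
With Markov's inequality for $\Pr(\eta>\lambda)$, this proves (2). It also shows that (\ref{eq:lin}) holds with $\Ph$ in place of $\Ph_0$, which is how we use it from now on.

The same description of the residuals gives $\nu\Sh\ge W=\sum_{t\notin K,\,t>m}u_tu_t^\top$, where $W\sim\mathcal W_k(f,\Sigma)$ with $f\ge\nu-|K|$. For such a matrix with $f\ge k$, the ratio $(\Sigma^{-1})_{jj}/(W^{-1})_{jj}$ is $\chi^2_{f-k+1}$ (Muirhead, 1982, Section 3.2). Also $E[(\chi^2_n)^{-p}]=\prod_{r=1}^p(n-2r)^{-1}$ for positive integers $p<n/2$. Thus $\|\Sh^{-1}\|\le\nu\,\tr(W^{-1})=O_L(1)$, which completes (1).

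For (3), note that
$$
X^\top X=\sum_{t\in K}X_t^*X_t^{*\top},\qquad \Omega^{-1}=\sum_{t\in K}X_t^*\Gamma_t^{-1}X_t^{*\top},\qquad
\bh=\Omega\sum_{t\in K}X_t^*\Gamma_t^{-1}y_t^* .
$$
These formulas remain valid at $(\Ph,\Sh)$, because $P$ does not depend on the parameters. By (A2), $X_t^*=O(m^{1/2})$, $\Omega=O(m^{-1})$ and $\widehat\Omega\le\max_{t\in K}\|\Gh_t\|\,(X^\top X)^{-1}=O_L(m^{-1})$. Since $\Gh_t\ge\Sh$, we also have $\Gh_t^{-1}=O_L(1)$. The identity $\widehat A^{-1}-A^{-1}=\widehat A^{-1}(A-\widehat A)A^{-1}$ now gives
\begin{equation}
\Gh_t^{-1}-\Gamma_t^{-1},\quad \Lh_a^{-1}-\Lambda_a^{-1},\quad m(\widehat\Omega-\Omega)\ =\ O_L(m^{-1/2}).
\label{eq:inv}
\end{equation}
As $\bh-\beta\sim\Nc_s(0,\Omega)$ is $O_L(m^{-1/2})$, the residuals $r_t=u_t-X_t^{*\top}(\bh-\beta)$ are $O_L(1)$. They satisfy $\sum_{t\in K}X_t^*\Gamma_t^{-1}r_t=0$. Because $|K|$ is bounded,
$$
\bh^{EB}-\bh=\widehat\Omega\sum_{t\in K}X_t^*(\Gh_t^{-1}-\Gamma_t^{-1})r_t=O_L(m^{-1}\cdot m^{1/2}\cdot m^{-1/2})=O_L(m^{-1}),
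$$
and (3) is proved.
\hfill$\Box$

\bigskip
{\bf Proof of Lemma \ref{lem:KH}}.\ \
Write
$$
\widehat\theta_a-\theta_a=\{B(\yb_a-\Xb_a^\top\beta)-v_a\}+(c_a^\top-B\Xb_a^\top)(\bh-\beta).
$$
The two summands are centered, with covariance matrices $G_{1a}$ and $G_{2a}$. The first is uncorrelated with $y$, because $B\Lambda_a=\Psi$. The second is uncorrelated with $y-X\bh$, because $\mathrm{Cov}(y,\bh)=X\Omega=\mathrm{Cov}(X\bh,\bh)$. By joint normality, the two summands and $y-X\bh$ are independent. Finally, $(\Ph,\Sh,T)$ is unchanged when a vector $X\gamma$ is added to $y$, so it is a function of $y-X\bh$.
\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:MSE}}.\ \
Let $F=\Ph-B\Lh_a=C_1(\Ph-\Psi)-n_a^{-1}B(\Sh-\Sigma)$, so that $\widehat B-B=F\Lh_a^{-1}$. By (\ref{eq:lin}),
\begin{equation}
F=F_0+O_L(m^{-1}),\qquad F_0=C_1S_1-C_2S_2=O_L(m^{-1/2}).
\label{eq:F}
\end{equation}
Subtracting the two predictors gives the identity
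\begin{equation}
T=(\widehat B-B)(\yb_a-\Xb_a^\top\bh)+(c_a^\top-\widehat B\Xb_a^\top)(\bh^{EB}-\bh).
\label{eq:T}
\end{equation}
By (\ref{eq:inv}), (\ref{eq:F}) and Theorem \ref{thm:est} (3), therefore,
$$
T=F_0\Lambda_a^{-1}\,n_a^{-1/2}u_a+O_L(m^{-1}).
$$
The vector $n_a^{-1/2}u_a$ is $\Nc_k(0,\Lambda_a)$ and is independent of $F_0$. Hence
$$
E[TT^\top]=E[F_0\Lambda_a^{-1}F_0^\top]+O(m^{-3/2}).
$$
For $u\sim\Nc_k(0,\Gamma)$ and symmetric $A$, we have $E[uu^\top Auu^\top]=2\Gamma A\Gamma+\tr(A\Gamma)\Gamma$. So $E[Z_t\Lambda_a^{-1}Z_t]=Q(\Gamma_t)$, and independence of the $Z_t$ gives
\begin{equation}
\begin{split}
E[F_0\Lambda_a^{-1}F_0^\top]
&=\frac1{N^2}\sum_{t\notin K,\ t\le m}n_t^2\,C_1Q(\Lambda_t)C_1^\top+\frac1{\nu^2}\sum_{t\notin K,\ t>m}C_2Q(\Sigma)C_2^\top\\
&=G_{3a}+O(m^{-2}),
\end{split}
\label{eq:G3}
\end{equation}
since only $|K|$ terms of order $m^{-2}$ are missing. Lemma \ref{lem:KH} completes the proof.
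\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:msem}}.\ \
Multiplying out $(\Ph-B\Lh_a)\Lh_a^{-1}(\Ph-B\Lh_a)^\top$ shows that $\widehat G_{1a}=C_1\Ph C_1^\top+n_a^{-1}B\Sh B^\top-F\Lh_a^{-1}F^\top$. The same identity holds at $(\Psi,\Sigma)$, where $F=0$. Subtracting,
\begin{equation}
\widehat G_{1a}-G_{1a}=C_1(\Ph-\Psi)C_1^\top+n_a^{-1}B(\Sh-\Sigma)B^\top-F\Lh_a^{-1}F^\top .
\label{eq:sq}
\end{equation}
The first term on the right has expectation $O(m^{-2})$, and the second has expectation $R_a$. By (\ref{eq:inv}), (\ref{eq:F}) and (\ref{eq:G3}), $E[F\Lh_a^{-1}F^\top]=G_{3a}+O(m^{-3/2})$.

The entries of $mG_{2a}$ and $mG_{3a}$ are polynomials of fixed degree, with bounded coefficients, in the entries of the bounded matrices $\Psi$, $\Sigma$, $\Lambda_a^{-1}$ and $m\Omega$. Substitution changes each of these matrices by $O_L(m^{-1/2})$. So $\widehat G_{ja}-G_{ja}=O_L(m^{-3/2})$ for $j=2,3$. This proves the first assertion, and Theorem \ref{thm:MSE} then gives the second.
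\hfill$\Box$

\bigskip
{\bf Proof of Theorem \ref{thm:ci}}.\ \
Let $h=\ell^\top(G_{1a}+G_{2a})\ell$. It is bounded away from zero, and $h=\mu+O(m^{-1})$. By (\ref{eq:lin}) and (\ref{eq:sq}),
$$
\widehat\mu-h=\ell^\top C_1S_1C_1^\top\ell+\tr(HS_2)+O_L(m^{-1}).
$$
Since $\mathrm{Var}(u_t^\top Au_t)=2\,\tr\{(A\Gamma_t)^2\}$ for symmetric $A$, both $E[(\widehat\mu-h)^2]$ and $E[(\widehat\mu-\mu)^2]$ equal $V+O(m^{-3/2})$.

Put $x=\widehat\mu/h-1$ and $w=\ell^\top T/\sqrt h$, which are both $O_L(m^{-1/2})$. By Lemma \ref{lem:KH}, the coverage probability given $(\Ph,\Sh,T)$ is
$$
g(x,w)=\Phi(z\sqrt{1+x}+w)+\Phi(z\sqrt{1+x}-w)-1 .
$$
Taylor's formula at the origin gives
$$
g(x,w)=2\Phi(z)-1+z\phi(z)(x-w^2)-\tfrac14(z^3+z)\phi(z)x^2+O(|x|^3+|w|^3).
$$
As $g$ is bounded, this estimate holds for all $x\ge-1$ and all $w$, uniformly for bounded $z$. By Lemma \ref{lem:KH} and Theorem \ref{thm:msem},
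$$
hE[x-w^2]=E[\widehat\mu]-\mu=\ell^\top R_a\ell+O(m^{-3/2}),
$$
and we have seen that $h^2E[x^2]=V+O(m^{-3/2})$. Now take the expectation of $g(x,w)$. Since $R_a$ and $V$ are $O(m^{-1})$, replacing $h$ by $\mu$ in the result costs $O(m^{-2})$.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BHF} Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.}, {\bf 83}, 28--36.

\bibitem{DJR} Das, K., Jiang, J. and Rao, J.N.K. (2004). Mean squared error of empirical predictor. {\it Ann. Statist.}, {\bf 32}, 818--840.

\bibitem{DDB} Datta, G.S., Day, B. and Basawa, I. (1999). Empirical best linear unbiased and empirical Bayes prediction in multivariate small area estimation. {\it J. Statist. Plann. Inference}, {\bf 75}, 269--279.

\bibitem{DL} Datta, G.S. and Lahiri, P. (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. {\it Statist. Sinica}, {\bf 10}, 613--627.

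\bibitem{Diao} Diao, L., Smith, D.D., Datta, G.S., Maiti, T. and Opsomer, J.D. (2014). Accurate confidence interval estimation of small area parameters under the Fay--Herriot model. {\it Scand. J. Statist.}, {\bf 41}, 497--515.

\bibitem{FH} Fuller, W.A. and Harter, R.M. (1987). The multivariate components of variance model for small area estimation. In {\it Small Area Statistics}, 103--123. Wiley, New York.

\bibitem{HJ} Harville, D.A. and Jeske, D.R. (1992). Mean squared error of estimation or prediction under a general linear model. {\it J. Amer. Statist. Assoc.}, {\bf 87}, 724--731.

\bibitem{IK} Ito, T. and Kubokawa, T. (2018). Empirical best linear unbiased predictors in multivariate nested-error regression models. arXiv:1804.09940.

\bibitem{KH} Kackar, R.N. and Harville, D.A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. {\it J. Amer. Statist. Assoc.}, {\bf 79}, 853--862.

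\bibitem{Mu} Muirhead, R.J. (1982). {\it Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem{OSB} Olsen, A., Seely, J. and Birkes, D. (1976). Invariant quadratic unbiased estimation for two variance components. {\it Ann. Statist.}, {\bf 4}, 878--890.

\bibitem{PR} Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, {\bf 85}, 163--171.

\bibitem{RM} Rao, J.N.K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley, Hoboken.

\bibitem{Ta} Tang, Y. (2026). Variance for estimation and prediction in linear mixed effects models under MAR. arXiv:2607.24564.

\bibitem{ZC} Zimmerman, D.L. and Cressie, N. (1992). Mean squared prediction error in the spatial linear model with estimated covariance parameters. {\it Ann. Inst. Statist. Math.}, {\bf 44}, 27--43.

\end{thebibliography}

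\end{document}
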